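# WHEN IS QUANTUM GLOBAL OPTIMISATION AS CHEAP AS GROVER SEARCH? A DICHOTOMY FOR REGULAR TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grover adaptive search pays to discover the threshold used in its final search. We determine when this payment can be avoided, for objective functions whose lower tail has an extreme value limit of index $\xi$, with unknown location and scale. (A nondegenerate minimum in $D$ variables gives $\xi=2/D$.) The task is to reach the best fraction $\alpha$ of an unstructured domain, where $\alpha$ is given and tends to zero. If $\xi\le 1/2$, the threshold can be extrapolated at arbitrarily small relative cost, and optimisation approaches the performance of Grover search with the ideal threshold, which is optimal. If $\xi>1/2$, no quantum algorithm can guarantee that performance. Even then, a method that is given $\xi$ attains any fixed failure probability with $O(1/\sqrt\alpha)$ queries, the constant being independent of that probability.

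**Key words.** extreme values, global optimisation, Grover adaptive search, performance graphs, quantum query complexity

**AMS subject classifications.** 90C26, 68Q12, 62G32

## 1. Introduction.

This paper determines, for objective functions with a regular lower tail, when a quantum computer can optimise as quickly as it can search.

Suppose that a point in the best fraction $\alpha$ of a domain is wanted. Given the threshold that cuts off this fraction, Grover's algorithm [12] succeeds with probability about $\sin^2 2t$ after $t/\sqrt\alpha$ queries, for $0<t\le\pi/4$. This cannot be improved [6, 22]. In optimisation the threshold is unknown, and Dürr and Høyer [11] approach it through a chain of improving samples.

Baritompa, Bulger and Wood [1] treat that method as a case of Grover adaptive search (GAS), and compare such methods by their *performance graphs*, which plot success probability against effort. Their bound on the expected effort is about $2.46/\sqrt\alpha$ for a single target point, and tends to $2.64/\sqrt\alpha$ for many. They also point out that the early searches serve only to supply a threshold to the last one. Must an optimiser pay for its threshold at all?

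Later work has refined the searches and their analysis [10, 17], tuned the threshold by monitoring success rates [4], or analysed the best threshold for a given distribution of values [8]. Wu [21] finds the best of all algorithms that make a single comparison. To our knowledge, no earlier optimiser reaches Grover's graph without being given the threshold or the distribution.

We answer the question under the usual regularity assumption of extreme value theory, which assigns an index $\xi$ to the tail. For $\xi\le1/2$ the threshold is asymptotically free. This covers normal tails, and smooth functions of four or more variables with nondegenerate minima. One method, told neither the location nor the scale of the values, then comes arbitrarily close to Grover's graph, and a variant has expected effort at most $0.691/\sqrt\alpha$. Unlike GAS, these methods need $\alpha$ in advance.

For $\xi>1/2$ the threshold has a positive price, for every quantum algorithm on an unstructured domain. The price nevertheless stays bounded as the failure probability $\varepsilon$ tends to zero. Without regularity a factor $\log(1/\varepsilon)$ is unavoidable [9]. A further consequence is that no choice of rotation counts lets GAS reach Grover's graph at any index.

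Several ingredients are classical. Tail fitting has long been used in random search [23], and was applied to optimal stopping in [20]. Our three-point fit is a version of Pickands' estimator [18]. The index $1/2$ is the known boundary between regular and nonregular estimation of an endpoint [14, 19]. Belovs [3] showed that Hellinger distance governs the quantum cost of distinguishing two distributions. An optimiser need not estimate anything, however, so these facts do not give the lower bound. For that we prove a rigidity property of all optimal searches.

**Outline.** Section 2 defines regular tails. Section 3 gives the query model and the main theorem. Section 4 presents the optimal method for $\xi\le1/2$, and Section 5 a method for $\xi>1/2$. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Optimisation problem.

Let $S$ be a finite set and let $f:S\to V$. Here $V\subset\mathbb R$ is a known finite set of any size, such as the machine numbers. Put
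$$F(y)=|\{x: f(x)\le y\}|/|S|,\qquad Q(p)=\min\{y\in V:F(y)\ge p\}.$$
Given $\alpha\in(0,1)$, we seek a point of the *target set* $\{x:f(x)\le Q(\alpha)\}$, as in [1, §8]. Every $x$ with $F(f(x))<\alpha$ is a target point.

**Regular tails.** For $u>0$ write $\psi_\xi(u)=(u^\xi-1)/\xi$, with $\psi_0(u)=\ln u$. A sequence of problems $(f_k,\alpha_k)$ with $\alpha_k\to0$ is *regular of index* $\xi$ if there are $a_k>0$ and $b_k$ such that
$$F_k\big(b_k+a_k\psi_\xi(u)\big)/\alpha_k\to u\qquad\text{for every }u>0. \tag{2.1}$$
The sets $S$ and $V$ may vary with $k$. By monotonicity, the convergence is uniform for bounded $u$. No rate of convergence is assumed, and the algorithm is not told $a_k$ or $b_k$. We usually drop the subscript $k$.

For example, discretise a fixed continuous problem finely enough that its distribution function changes by $o(\alpha_k)$. Then (2.1) holds whenever the best value found by pure random search has a nondegenerate limit law after affine rescaling [13, Ch. 1]. Our $\xi$ is minus the usual extreme value index, and a normal distribution has $\xi=0$. Suppose a smooth function on a box in $\mathbb R^D$ has finitely many global minimisers, all interior and nondegenerate. Then $F(\min f+y)$ is asymptotic to a multiple of $y^{D/2}$, so $\xi=2/D$.

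Condition (2.1) concerns only the distribution of values. Their arrangement on $S$ is arbitrary.

## 3. Quantum computing.

A *query* applies the operator $\sum_x|x\rangle\langle x|\otimes U_{f(x)}$, where the algorithm chooses the unitaries $(U_v)_{v\in V}$ on its workspace. Operations independent of $f$ are free. Thus a function evaluation and a Grover rotation each cost one query, as in [1]. A Grover search of $r$ rotations, with a fraction $p$ marked, succeeds with probability
$$g_r(p)=\sin^2\big((2r+1)\arcsin\sqrt p\big).$$

**Two estimation procedures.** We use the following published results, for $0<\delta<1/2$.

FACT 3.1 (Hamoudi [15, Theorem 3.4], applied to $-f$). *There is an absolute constant $c\in(0,1)$ with the following property. Given $p\in(0,1)$, one can find with $O(\log(1/\delta)/\sqrt p)$ queries a number which lies in $[Q(cp),Q(p)]$ with probability at least $1-\delta$.*

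FACT 3.2 (Kothari and O'Donnell [16, Theorem 1.1], taking a median of repetitions). *Given $w:V\to\mathbb R$ and $m\ge1$, one can estimate the mean of $w(f(x))$ over $S$ with $O(m\log(1/\delta))$ queries. With probability at least $1-\delta$, the error is at most $1/m$ times the standard deviation of $w(f(x))$.*

**The best performance graph.** An *optimiser* assigns to each $(S,V,\alpha)$ a quantum algorithm that outputs a point of $S$. It has *effort coefficient* $t$ if, for all sufficiently small $\alpha$, it never makes more than $t/\sqrt\alpha$ queries. Its *guarantee at index* $\xi$ is the infimum, over all regular sequences of that index, of
$$\liminf_{k\to\infty}\Pr(\text{the output is a target point}).$$
Let $G_\xi(t)$ be the supremum of the guarantees of optimisers with effort coefficient $t$. The effort needed for near certainty is $t^*(\xi)=\inf\{t:G_\xi(t)=1\}$.

THEOREM 3.3.

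(i) *If $\xi\le1/2$, then $G_\xi(t)=\sin^22t$ for $0<t\le\pi/4$, and so $t^*(\xi)=\pi/4$. This graph is approached by optimisers that are given only a lower bound on $\xi$.*

(ii) *If $\xi>1/2$, then $G_\xi(t)<\sin^22t$ for every $0<t\le\pi/4$, and $\pi/4<t^*(\xi)<\infty$.*

The proof occupies Sections 4 to 6.

## 4. Extrapolating the threshold.

The tail is cheap to examine at level $M\alpha$, for a large constant $M$. We fit it there and extrapolate to level $\alpha$. The fit has parameters $K\ge1$, $M$ and $\delta$. If a step of any algorithm below is undefined, the algorithm stops with an arbitrary output.

**Tail Fit**

1. For $i=1,2,3$, obtain $y_i$ from Fact 3.1 with $p=(c/2)^{3-i}M\alpha$.
2. Estimate each $F(y_i)$ by Fact 3.2 with $m=\lceil1/(K\sqrt\alpha)\rceil$. Write the estimate as $\hat u_iM\alpha$.
3. Solve $y_i=\hat\beta+\hat\sigma\psi_{\hat\xi}(\hat u_i)$, $i=1,2,3$, for $\hat\beta$, $\hat\sigma$ and $\hat\xi$.
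4. Output the function $\hat Y(u)=\hat\beta+\hat\sigma\psi_{\hat\xi}(u/M)$. If $\hat\xi>0$, write it as $\hat\theta+\hat\ell u^{\hat\xi}$.

For small $\alpha$ the number of queries is
$$O\big(\log(1/\delta)(K^{-1}+M^{-1/2})\big)/\sqrt\alpha. \tag{4.1}$$

Our procedures commute with increasing affine changes of the values. We therefore analyse them in coordinates in which $a_k=1$ and $b_k=0$. Fix $R\ge1$. In this section, $C$ denotes constants depending only on $R$.

LEMMA 4.1. *Let $M$ be large enough in terms of $K$ and $R$, and put $\eta=K/\sqrt M$. Take a regular sequence with $|\xi|\le R$. For large $k$, with probability at least $1-6\delta$,*
$$|\hat\xi-\xi|\le C\eta,\qquad |\hat Y(u)-\psi_\xi(u)|\le C\eta M^{\max(\xi,0)}\ln^2M\quad(\tfrac12\le u\le1). \tag{4.2}$$
*If $\xi\ge1/5$ and $\nu=1/\xi$, then on the same event*
$$\frac{F(\hat\theta+\hat\ell z)}{\alpha}=\kappa\,(z-z_0)_+^{\nu}+o(1),\qquad |z_0|\le C\eta M^\xi,\quad|\kappa-1|\le C\eta\ln M. \tag{4.3}$$
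*The $o(1)$ tends to zero as $k\to\infty$, uniformly on this event and for $z$ bounded above.*

*Proof.* Suppose that all six estimates meet their stated bounds. By (2.1), for large $k$ we have $y_i=\psi_\xi(Mu_i)$ with
$$0.9\,c\,(c/2)^{3-i}\le u_i\le1.1\,(c/2)^{3-i}.$$
These are three fixed disjoint intervals. Also $F(y_i)=M\alpha(u_i+o(1))$. The standard deviations in step 2 are thus at most $\sqrt{2M\alpha}$, and so $|\hat u_i-u_i|\le2\eta$.

Note that $\psi_\xi(Mu)=\psi_\xi(M)+M^\xi\psi_\xi(u)$. Writing $\hat\beta=\psi_\xi(M)+M^\xi\beta'$ and $\hat\sigma=M^\xi\sigma'$, the equations of step 3 become
$$\psi_\xi(u_i)=\beta'+\sigma'\psi_{\hat\xi}(\hat u_i).$$
Eliminating $\beta'$ and $\sigma'$ prescribes a positive value for the ratio
$$\int_{\hat u_2}^{\hat u_3}s^{\hat\xi-1}ds\Big/\int_{\hat u_1}^{\hat u_2}s^{\hat\xi-1}ds.$$
The logarithmic derivative of this ratio in $\hat\xi$ is a weighted mean of $\ln s$ over the upper interval, minus one over the lower interval, and is therefore positive. The ratio runs from $0$ to $\infty$. Hence the solution is unique and depends smoothly on $(\xi,u,\hat u)$. When $\hat u=u$ it is $(\beta',\sigma',\hat\xi)=(0,1,\xi)$. By compactness, for small $\eta$,
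$$|\beta'|+|\sigma'-1|+|\hat\xi-\xi|\le C\eta. \tag{4.4}$$

Now
$$\hat Y(u)-\psi_\xi(u)=M^\xi\big[\beta'+\sigma'\psi_{\hat\xi}(u/M)-\psi_\xi(u/M)\big].$$
We may assume $\eta\ln M\le1$. For $\zeta$ between $\xi$ and $\hat\xi$, both $\psi_\zeta(u/M)=-\int_0^{\ln(M/u)}e^{-\zeta s}ds$ and its $\zeta$-derivative have modulus at most $CM^{\max(-\xi,0)}\ln^2M$. This gives (4.2).

For $\xi\ge1/5$, write $\psi_\xi(u)=\theta+\ell u^\xi$ with $\ell=-\theta=1/\xi$. Then
$$\hat\theta-\theta=M^\xi\big(\beta'-\sigma'/\hat\xi+1/\xi\big),\qquad \hat\ell/\ell=\sigma'M^{\xi-\hat\xi}\,\xi/\hat\xi.$$
Set $z_0=(\theta-\hat\theta)/\hat\ell$ and $\kappa=(\hat\ell/\ell)^\nu$. Then (4.3) follows from (2.1) and (4.4). □

**Correcting the endpoint.** The bound on the endpoint error $z_0$ is $CKM^{\xi-1/2}$. At $\xi=1/2$ this is bounded but not small. One further estimate, which pools many scales, removes the error. It uses a parameter $H$.

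**Threshold Algorithm**

1. Run Tail Fit. If $\hat\xi\le1/4$, output $Y=\hat Y(1-\varepsilon)$ and stop.
2. Put $\hat\nu=1/\hat\xi$. In the coordinate $z=(y-\hat\theta)/\hat\ell$, let $w=z^{1-\hat\nu}/\hat\nu$ for $H<z\le H^2$, and $w=0$ elsewhere.
3. Estimate the mean of $w$ by Fact 3.2 with $m=\lceil1/(K\sqrt\alpha)\rceil$. Write the estimate as $\alpha\hat J$.
4. Put $\hat z_0=(H^2-H-\hat J)/((\hat\nu-1)\ln H)$, and output $Y=\hat Y(1-\varepsilon)+\hat\ell\hat z_0$.

THEOREM 4.2. *Given $R\ge1$ and $0<\varepsilon<1/4$, the parameters can be chosen so that the following holds. The Threshold Algorithm makes at most $\varepsilon/\sqrt\alpha$ queries for small $\alpha$. On every regular sequence with $-R\le\xi\le1/2$, for large $k$,*
$$\Pr\big((1-2\varepsilon)\alpha<F(Y)<\alpha\big)\ge1-\varepsilon.$$

*Proof.* Take $\delta=\varepsilon/7$. By (4.1), which also bounds the cost of step 3, we can fix $K$ so that the query bound holds for all $M\ge K^2$ and all $H$. We choose $H$ next and $M$ last. All estimates below are uniform in $\xi$, except for how large $k$ must be.

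Suppose that all seven estimates meet their bounds, and take $M$ large enough that $|\hat\xi-\xi|\le1/20$.

If $\hat\xi\le1/4$, then $\xi\le1/3$, and (4.2) gives
$$|Y-\psi_\xi(1-\varepsilon)|\le CKM^{-1/6}\ln^2M.$$
For large $M$ the conclusion follows from (2.1).

Otherwise $\xi\ge1/5$, so $2\le\nu\le5$. By (4.3), $|z_0|\le E$, where $E=CK$ does not depend on $M$. Take $H\ge\max(2E,3)$. In the rest of this proof, $o(1)$ refers to $k\to\infty$ followed by $M\to\infty$, with $K$ and $H$ fixed. Thus $\kappa=1+o(1)$ and $\hat\nu=\nu+o(1)$.

The weight $w$ has bounded variation and bounded support. By (4.3), its mean is $\alpha J$, where
$$J=\int_H^{H^2}\Big(1-\frac{z_0}z\Big)^{\nu-1}dz+o(1)=H^2-H-(\nu-1)z_0\ln H+O(E^2/H)+o(1).$$
Since $\nu\ge2$, its mean square is at most
$$\alpha\Big(C\int_H^{H^2}z^{1-\nu}dz+o(1)\Big)\le C\alpha\ln H.$$
Fact 3.2 gives $|\hat J-J|\le CK\sqrt{\ln H}$. Therefore
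$$|\hat z_0-z_0|\le CK/\sqrt{\ln H}+CE^2/H+o(1),$$
which is as small as we wish when $H$, and then $M$, is large. Finally, (4.3) gives
$$F(Y)/\alpha=\kappa\big((1-\varepsilon)^{\hat\xi}+\hat z_0-z_0\big)^\nu+o(1),$$
and this lies in $(1-2\varepsilon,1)$. □

**From the threshold to the target.** Let $0<t\le\pi/4$ and $\varepsilon<\min(t,1/4)$. Follow the Threshold Algorithm by one Grover search for $\{f\le Y\}$, with $\lfloor(t-\varepsilon)/\sqrt\alpha\rfloor$ rotations. When $F(Y)<\alpha$, every marked point is a target point. So at every index in $[-R,1/2]$ the guarantee is at least
$$(1-\varepsilon)\sin^2\big(2(t-\varepsilon)\sqrt{1-2\varepsilon}\big).$$
Letting $\varepsilon\to0$ proves $G_\xi(t)\ge\sin^22t$ for $\xi\le1/2$.

COROLLARY 4.3. *For each $R\ge1$ there is a method which, on every regular sequence with $-R\le\xi\le1/2$ and for large $k$, samples a target point after at most $0.691/\sqrt\alpha$ queries in expectation.*

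*Proof.* Run the Threshold Algorithm. Then, as in [6], make $L$ independent Grover searches for $\{f\le Y\}$, each of $\lfloor0.583/\sqrt\alpha\rfloor$ rotations. Finally run Dürr and Høyer's algorithm, which reaches the target in $O(1/\sqrt\alpha)$ expected queries [1, 11]. The chance of needing this last stage tends to zero as $\varepsilon\to0$ and $L\to\infty$. Let $\varepsilon\to0$ first, so that the searches wasted on a bad threshold contribute a vanishing amount. The resulting bound on the coefficient of $1/\sqrt\alpha$ tends to $0.583/\sin^2(1.166)<0.691$. □

## 5. Near certainty above the critical index.

Let $\xi>1/2$ be given, so that $\nu=1/\xi\in(0,2)$. Tail Fit still finds the scale, but it no longer locates the endpoint $z_0$. We shall locate it by repeated halving.

For this we need a search which is almost sure to succeed over a whole interval of marked fractions. We build one from two searches whose variations cancel.

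LEMMA 5.1. *There are $\rho\in(0,1-\pi/4)$ and continuous functions $w_1,w_2\ge0$, vanishing outside $(0,2)$, such that the functions $W_i(s)=\int_0^\infty w_i(s-u)\,\nu u^{\nu-1}du$ satisfy*
$$\sin\sqrt{W_1(s)}\,\cos\sqrt{W_2(s)}=\tfrac12\qquad(\pi/4\le s\le\pi/4+\rho).$$

*Proof.* Put $A_1(s)=A_2(s)=s$ on $[0,\pi/4]$. Just to the right of $\pi/4$, put
$$A_1(s)=s+2(s-\pi/4)^2,\qquad A_2(s)=\arccos\frac1{2\sin A_1(s)}.$$
Both functions equal $\pi/4$ at $\pi/4$. Differentiating $\sin A_1\cos A_2=1/2$ twice gives the right derivatives $A_1'=A_2'=1$, $A_1''=4$ and $A_2''=0$ there. Hence, for small $\rho$, each $A_i^2$ is continuously differentiable on $[0,\pi/4+\rho]$, with a bounded, nonnegative and piecewise continuous second derivative. On this interval define
$$w_i(s)=\frac1{\Gamma(\nu+1)\Gamma(2-\nu)}\int_0^s(s-y)^{1-\nu}(A_i^2)''(y)\,dy.$$
As $\nu<2$, this is continuous, nonnegative and zero at $0$. Extend it to a continuous nonnegative function vanishing outside $(0,2)$. For $0\le s\le\pi/4+\rho$, the beta integral gives
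$$W_i(s)=\int_0^s(s-y)(A_i^2)''(y)\,dy=A_i(s)^2.\qquad\square$$

**Weighted searches.** Given a weight $w:V\to[0,1]$, attach a qubit in state $|0\rangle$, and regard the states
$$|x\rangle\big(\sqrt{w(f(x))}\,|0\rangle+\sqrt{1-w(f(x))}\,|1\rangle\big)$$
as marked. Reflecting in their span costs one query, and so does flagging it. A search of $r$ rotations succeeds with probability $g_r(p)$, where $p$ is the mean weight [7]. On success it yields a point of positive weight.

Let $\Lambda$ bound $w_1$ and $w_2$, and use the coordinate $z=(y-\hat\theta)/\hat\ell$ supplied by Tail Fit.

**Probe$(v,\sigma)$**

1. Without measuring, run two searches, with weights $w_i((v-z)/\sigma)/\Lambda$ for $i=1,2$. Give each $r=\lfloor\frac12\sqrt{\Lambda/(\alpha\sigma^\nu)}\rfloor$ rotations.
2. Apply one round of amplitude amplification to the event that the first search succeeds and the second fails.
3. Measure. If that event occurs, report success and return the point from the first search.

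A probe costs $6(r+1)$ queries, and a returned point always has $z<v$. Put $s=(v-z_0)/\sigma$. By (4.3), the two mean weights are
$$\alpha\sigma^\nu\big(\kappa W_i(s)+o(1)\big)/\Lambda.$$
Before amplification, the event in step 2 therefore has amplitude
$$\big|\sin\sqrt{\kappa W_1(s)}\,\cos\sqrt{\kappa W_2(s)}\big|+o(1).$$
One round of amplification takes amplitude $a$ to $3a-4a^3$, and in particular takes $1/2$ to $1$ [7]. Thus, as $k\to\infty$:

- If $\pi/4\le s\le\pi/4+\rho$, the probe fails with probability $O(|\kappa-1|)+o(1)$.
- If $s\le0$, it succeeds with probability $o(1)$.

**Halving Algorithm**

1. Run Tail Fit. Put $L=\lceil\log_2M^\xi\rceil$ and $Z=2^L$.
2. For $\sigma=2^L,2^{L-1},\dots,1/2$, do:
   (a) Run Probe$(v,\sigma)$ for $v=Z-2\sigma+\sigma(\pi/4+j\rho)$, $j=0,\dots,\lceil2/\rho\rceil$.
   (b) Set $Z$ to the least $v$ whose probe succeeded, and keep its point.
3. Output the last point kept.

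THEOREM 5.2. *If $\xi>1/2$, then $t^*(\xi)<\infty$.*

*Proof.* Given $\delta$, choose $K$ so that Tail Fit costs at most $1/\sqrt\alpha$ for all $M\ge K^2$. Work on the event of Lemma 4.1, with $R=\max(\xi,1)$. For large $M$ we have $|z_0|\le M^\xi$, so the loop begins with $z_0\in[Z-2\sigma,Z]$.

Whenever this inclusion holds, some probe in (a) has $s\in[\pi/4,\pi/4+\rho]$. Suppose that this probe succeeds and that no probe with $s\le0$ does. Then the new $Z$ satisfies $z_0<Z<z_0+\sigma$, so the inclusion holds at the next stage.

If every stage goes this way, the output $x$ has $z<z_0+1/2$. For large $M$ and $k$,
$$F(f(x))/\alpha\le\kappa2^{-\nu}+o(1)<1,$$
so $x$ is a target point. There are $O(\ln M)$ stages. The limiting failure probability is therefore at most $6\delta+O(KM^{-1/2}\ln^2M)$, which can be made arbitrarily small.

For small $\alpha$, the number of queries is at most
$$\Big(2+3\sqrt\Lambda\,\big(\lceil2/\rho\rceil+1\big)\sum_{j\ge-1}2^{-j\nu/2}\Big)\Big/\sqrt\alpha.$$
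The coefficient depends only on $\xi$. □

## 6. The price of the threshold.

We show first that an optimal search amplifies the whole of its target evenly, and amplifies no other rare set. We then exhibit two problems which have different targets but are too similar for one algorithm to treat both in this way.

**Random objective functions.** Consider an algorithm with at most $T$ queries and output $X$, and put $n=2T+1$. Draw the values $f(x)$ independently from a distribution $\mu$ on $V$. Define
$$q(v;\mu)=\sum_x\Pr(X=x\mid f(x)=v).$$
Here conditioning means setting $f(x)=v$ and drawing the other values from $\mu$. The probability that $f(X)\in A$ is
$$P(A;\mu)=\sum_{v\in A}\mu(v)\,q(v;\mu).$$
A query is linear in the indicators of the events $f(x)=v$. So, by the polynomial method [2], $q$ is a polynomial in $\mu$ of degree at most $2T$, and $P$ has degree at most $n$.

We use the Bernstein–Szegő inequality in the form due to Duffin and Schaeffer [5, §11.4]. If $p$ is entire of exponential type at most $2\tau$ and $0\le p\le1$ on $\mathbb R$, then $|p'|\le2\tau\sqrt{p(1-p)}$ on $\mathbb R$. Hence
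$$\arcsin\sqrt p\ \text{ is }\tau\text{-Lipschitz on }\mathbb R. \tag{6.1}$$

LEMMA 6.1. *Let $\omega(\mu,\mu')=\arccos\sum_v\sqrt{\mu(v)\mu'(v)}$. Then*

(a) $\arcsin\sqrt{P(A;\mu)}\le n\arcsin\sqrt{\mu(A)}$;

(b) $q(v;\mu)\le n^2$;

(c) $\big|\sqrt{q(v;\mu)}-\sqrt{q(v;\mu')}\big|\le n^2\,\omega(\mu,\mu')$.

*Proof.* Each part applies (6.1) to a trigonometric polynomial in $\phi$, of degree at most $2n$, with values in $[0,1]$.

Part (a) is the familiar optimality of Grover search. We may assume $0<\mu(A)<1$. Use $P(A;\cdot)$ at the distribution $\sin^2\phi\,\mu(\cdot|A)+\cos^2\phi\,\mu(\cdot|A^c)$. It vanishes at $\phi=0$.

For (b), tag each point independently with probability $\sin^2\phi$, and give the tagged points the value $v$. The output is tagged with probability
$$\sin^2\phi\;q\big(v;\ \cos^2\phi\,\mu+\sin^2\phi\,\delta_v\big),$$
where $\delta_v$ is the point mass at $v$. By (6.1) this is at most $n^2\phi^2$. Let $\phi\to0$.

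For (c), let $e_\phi$ be a unit-speed great circle through the unit vectors $\sqrt\mu$ and $\sqrt{\mu'}$. The coordinatewise square $e_\phi^2$ is a distribution for every $\phi$. By (b), we may apply (6.1) to $q(v;e_\phi^2)/n^2$. □

LEMMA 6.2 (rigidity). *Consider a sequence of algorithms, distributions $\mu$, disjoint sets $A,B$ and numbers $\alpha\to0$, along which*
$$n\sqrt\alpha\to\tau\in(0,\pi/2],\qquad\mu(A)/\alpha\to s_1^2,\qquad\mu(B)/\alpha\to s_2^2,$$
*where $s_1,s_2>0$.*

(a) *If $s_1=1$ and $P(A;\mu)\to\sin^2\tau$, then $P(B;\mu)\to0$.*

(b) *If $s_1^2+s_2^2=1$ and $P(A\cup B;\mu)\to\sin^2\tau$, then $P(B;\mu)\to s_2^2\sin^2\tau$.*

*Proof.* For $z=(z_1,z_2)$ put
$$\mu^z=\alpha z_1^2\,\mu(\cdot|A)+\alpha z_2^2\,\mu(\cdot|B)+(1-\alpha z_1^2-\alpha z_2^2)\,\mu(\cdot|(A\cup B)^c).$$
Then $P(A;\mu^z)$ and $P(B;\mu^z)$ are polynomials in $z$ of degree at most $2n$. On the real disc of radius $\alpha^{-1/2}$ they are nonnegative, with sum at most one.

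By Bernstein's growth lemma, a polynomial of degree $m$ bounded by one on $[-1,1]$ has modulus at most $\exp(m|\mathrm{Im}\arccos\zeta|)$ at $\zeta\in\mathbb C$. For nonreal $z$, apply this on the chord of the disc through $\mathrm{Re}\,z$ in the direction $\mathrm{Im}\,z$. For bounded $z$ the chord has half-length $(1+o(1))\alpha^{-1/2}$, and $\arccos\zeta=\pi/2-\zeta+O(|\zeta|^3)$. Both polynomials are therefore bounded by $\exp(2\tau\|\mathrm{Im}\,z\|+o(1))$, locally uniformly. The norm here is Euclidean, which will be essential.

By Montel's theorem, every subsequence has a further subsequence along which the two polynomials converge locally uniformly to entire functions $p_1,p_2$. It suffices to prove the claims for $p_2(s_1,s_2)$. The limits satisfy
$$|p_i(z)|\le e^{2\tau\|\mathrm{Im}\,z\|},\qquad p_1(0,z_2)=p_2(z_1,0)=0. \tag{6.2}$$
On $\mathbb R^2$ they are nonnegative, with sum at most one.

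We need two observations about an entire function $p$ of one variable with $|p(\zeta)|=O(e^{2\tau|\mathrm{Im}\,\zeta|})$ and $0\le p\le1$ on $\mathbb R$.

1. If $p(0)=0$ and $p(1)=\sin^2\tau$, then $p(\zeta)=\sin^2\tau\zeta$. Indeed, since $\tau\le\pi/2$, (6.1) forces this on $[0,1]$, and hence everywhere.
2. If $p\le\sin^2\tau\zeta$ on $\mathbb R$, then $p$ is a constant multiple of $\sin^2\tau\zeta$, and likewise with $\cos^2$. Indeed, the quotient is entire and is bounded outside small discs about the zeros. The maximum principle and Liouville's theorem make it constant.

In case (a), the first observation gives $p_1(\zeta,s_2)=\sin^2\tau\zeta$. The second then gives $p_2(\zeta,s_2)=\gamma\cos^2\tau\zeta$ for some constant $\gamma$. For $y>s_2^2$ consider
$$\chi(\zeta)=p_2(iy,\zeta)/\cosh^2\tau y.$$
We have $\chi(0)=0$ and $\chi(s_2)=\gamma$. By (6.2), on the disc $|\zeta|\le\sqrt y$,
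$$|\chi(\zeta)|\le4\exp\big(2\tau(\sqrt{y^2+|\zeta|^2}-y)\big)\le4e^\tau.$$
Schwarz's lemma gives $|\gamma|\le4e^\tau s_2/\sqrt y$. Letting $y\to\infty$ shows that $\gamma=0$.

In case (b), write $s=(s_1,s_2)$. The two observations give $(p_1+p_2)(\zeta s)=\sin^2\tau\zeta$ and $p_2(\zeta s)=\gamma\sin^2\tau\zeta$ for some $\gamma$. By (6.1) and (6.2), $p_i(z)\le\tau^2z_i^2$ on $\mathbb R^2$. Letting $\zeta\to0$ gives $\gamma\le s_2^2$ and $1-\gamma\le s_1^2$. Hence $\gamma=s_2^2$. □

**Test problems.** Fix $h\le1/2$ with $1/h$ a positive integer, and put $\alpha_k=k^{-2}$ and $|S_k|=k^4$. Suppose that random variables $Z_k$ satisfy
$$\Pr\big(Z_k\le b+a\psi_\xi(u)\big)/\alpha_k\to u\qquad(u>0) \tag{6.3}$$
for fixed $a>0$ and $b$. Clip $Z_k$ to $[-k,k]$ and round it up to the grid $V_k$ of multiples of $h/k$ in that interval. Call the resulting law $\mu_k$. It still satisfies (6.3).

Draw the values of $f_k$ independently from $\mu_k$. For each $u$, the ratio in (2.1) has variance $O(k^{-2})$. Apply Chebyshev's inequality and the Borel–Cantelli lemma for rational $u$. By monotonicity, $(f_k,\alpha_k)$ is almost surely regular of index $\xi$.

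Take an optimiser with effort coefficient $t$ and guarantee $g$ at index $\xi$. We claim that
$$\liminf_kP\big((-\infty,b];\mu_k\big)\ge g. \tag{6.4}$$
By Fatou's lemma, its success probability on these random problems has lower limit at least $g$. For any $\varepsilon>0$, with probability tending to one, every target value is at most $b+a\psi_\xi(1+\varepsilon)$. By Lemma 6.1(b), the output value lies between $b$ and this number with probability at most $4t^2\varepsilon+o(1)$. This proves (6.4).

*Proof of Theorem 3.3.* For any $\xi$, take $Z_k=\psi_\xi(U/\alpha_k)$ with $U$ uniform on $(0,1)$. Then (6.4) and Lemma 6.1(a) give $G_\xi(t)\le\sin^22t$ for $t\le\pi/4$. Together with Section 4, this proves (i).

Now let $\xi>1/2$, so that $\nu=1/\xi<2$. Theorem 5.2 gives $t^*(\xi)<\infty$. If either of the other strict inequalities in (ii) failed, there would be optimisers whose effort coefficients tend to some $t\in(0,\pi/4]$ and whose guarantees tend to $\sin^22t$. Suppose so, and put $\tau=2t$.

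Let $Z_k$ have the gamma density
$$\varphi(y)^2=\alpha\nu y^{\nu-1}e^{-\lambda y}\quad(y>0),\qquad\lambda^\nu=\alpha\Gamma(\nu+1),$$
where $\varphi\ge0$ and $\varphi=0$ on $(-\infty,0]$. Since $\lambda\to0$, (6.3) holds with $a=\xi$ and $b=1$. For $Z_k+h$ it holds with $b=1+h$. Let $\mu_k$ and $\mu_k'$ be the two rounded laws, and put
$$A=(-\infty,1],\qquad B=(1,1+h].$$

We first show that the two laws are close. We have
$$\varphi'(y)^2=\tfrac14\alpha\nu y^{\nu-3}(\nu-1-\lambda y)^2e^{-\lambda y}\le\alpha\nu y^{\nu-3}.$$
Splitting the following integral at $y=2h$, and using Cauchy–Schwarz beyond that point, gives
$$\int\big(\varphi(y)-\varphi(y-h)\big)^2dy\le2\alpha(2h)^\nu+h^2\int_h^\infty\varphi'(y)^2dy\le\Big(8+\frac2{2-\nu}\Big)\alpha h^\nu.$$
This is where $\nu<2$ is needed. Clipping and rounding cannot increase Hellinger distance. So $\omega(\mu_k,\mu_k')\le C_\nu h^{\nu/2}\sqrt\alpha$, with $C_\nu$ depending only on $\nu$. Fix $h$ small enough that
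$$\omega(\mu_k,\mu_k')\le\tfrac13\sqrt\alpha. \tag{6.5}$$

For the $j$th optimiser choose $k=k(j)$ sufficiently large, and let $T$ be its full query budget. By (6.4) and Lemma 6.1(a), we obtain a sequence along which
$$n\sqrt\alpha\to\tau,\qquad P(A;\mu)\to\sin^2\tau,\qquad P(A\cup B;\mu')\to\sin^2\tau.$$
Here $\mu(A)/\alpha\to1$ and $\mu(B)/\alpha\to(1+h)^\nu-1$. Also $\mu'(A)/\alpha\to1-\beta$ and $\mu'(B)/\alpha\to\beta$, where $\beta=1-(1-h)^\nu\in(0,1)$. The two parts of Lemma 6.2 give
$$P(B;\mu)\to0,\qquad P(B;\mu')\to\beta\sin^2\tau.$$

On $B$, the ratio of the two densities is $(1-h/y)^{\nu-1}e^{\lambda h}$, which is at most $4$ for large $k$. The ends of $B$ are grid points, so $\mu'(v)\le4\mu(v)$ for $v\in B$. Lemma 6.1(c) and the triangle inequality in $L^2(\mu'|_B)$ now give
$$\sqrt{P(B;\mu')}\le2\sqrt{P(B;\mu)}+n^2\,\omega(\mu,\mu')\sqrt{\mu'(B)}.$$
In the limit, using (6.5), this says $\sin\tau\le\tau^2/3$. But for $0<\tau\le\pi/2$,
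$$\sin\tau\ge2\tau/\pi\ge4\tau^2/\pi^2>\tau^2/3.$$
This contradiction proves (ii). □

REMARK 1. The proof uses only two distributions, one a translate of the other before rounding. The gap therefore remains when the optimiser is told the law of the values up to an additive constant with two possibilities.

Call an optimiser *ordinal* if the law of its output depends only on $S$, $\alpha$ and the ordering of the values of $f$. GAS is ordinal under any rule that chooses rotation counts from $\alpha$, random bits and the history of improvements. This includes both methods studied in [1].

COROLLARY 6.3. *An ordinal optimiser with effort coefficient $t\in(0,\pi/4]$ has guarantee at most $G_1(t)<\sin^22t$ at every index $\xi$.*

*Proof.* In a regular sequence of index $1$, replace each attained value $y$ by $\psi_\xi(F(y)/\alpha)$. The ordering and the target set are unchanged. The new distribution function at $\psi_\xi(u)$ is the largest value of $F$ not exceeding $u\alpha$, which is $(u+o(1))\alpha$ by (2.1). The new sequence is thus regular of index $\xi$. Hence the guarantee at index $\xi$ is at most the guarantee at index $1$. □

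## 7. Conclusion.

For regular tails on an unstructured domain, quantum optimisation is asymptotically as cheap as search exactly when $\xi\le1/2$. In that range the improving chain of GAS can stop early, and a tail fit can supply the threshold for one last Grover search. The numerical values of the objective are essential to this, since their ordering alone never suffices. Above the critical index the threshold has a positive price, which stays bounded as the confidence required increases.

These results count queries and are asymptotic. The parameters produced by the proofs are large, especially at $\xi=1/2$. Regularity excludes target sets of bounded size, and single values that occupy a fixed proportion of the target. The lower bound does not apply to methods that can exploit the geometry of a smooth problem. The values of $G_\xi$ and $t^*(\xi)$ for $\xi>1/2$ remain open, including the case $\xi=1$ of a uniform distribution of values.
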